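\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Honest and Adaptive Confidence Regions for Networks of Point Processes with Inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference for a high-dimensional Hawkes network usually presumes that each unit has few inputs and that all of them were recorded. In regular models, dropping such presumptions is costly: an honest confidence region cannot shrink faster than $T^{-1/4}$ in the length $T$ of the experiment, however simple the truth is. This paper shows that inhibition removes the cost. For the rectified Hawkes process with exponential kernels, we prove that the error of a fitted model can be read from the data, up to a constant factor and down to $T^{-1/2}$. This turns any estimator into a confidence ball that is valid without sparsity and with any number of unrecorded units. If the target unit is sometimes silenced and its coefficients lie in an $\ell_q$ ball with $q<1$, the radius is of the order of the estimator's actual error plus $T^{-1/2}$. If its intensity is bounded away from zero, the $T^{-1/4}$ barrier remains. The proofs rest on dimension-free bounds for the state of the network at the moments when a fitted intensity leaves zero.
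\end{abstract}

\section{Introduction}\label{sec:intro}

Simultaneous recordings of event times are often summarized by a directed network. In neuroscience the nodes are neurons, the events are spikes, and the weight of an edge measures how a spike of one neuron changes the firing rate of another. Such a network is useful only if one knows how far it may be from the truth.

The standard model for these data goes back to \citet{Hawkes1971}, whose process allows only excitation. Inhibition is usually added by allowing negative weights and taking the positive part of the linear input \citep{Bremaud1996,Chen2017,Costa2020,Bonnet2023}. An inhibited unit then has periods of silence, during which its intensity is exactly zero.

For large networks, \citet{Hansen2015} studied the lasso, and \citet{Mossel2026} and \citet{Link2026} studied recovery of the graph. \citet{WKS2020} introduced tests and confidence intervals based on a de-correlated score, and \citet{Kreiss2025} de-biased estimators in a model with covariates. With a fixed number of units, inference is available for excitatory processes \citep{WangXie2020,Duverger2026} and for positive link functions \citep{Davis2026}. The high-dimensional tests need an accurate initial estimator. Its accuracy is deduced from two premises: the target unit has few inputs, and all of them are recorded. Unrecorded units can be accommodated under further structural conditions \citep{WangShojaie2021}. As \citet{WKS2020} point out in their data analysis, assumptions of this kind are hard to check.

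One would prefer to measure the error of the initial estimator and to report a ball of that radius around it. In regular models this meets a well-known barrier. The squared error can be estimated only to within the inverse square root of the sample size. A ball that is \emph{honest}, meaning that its coverage is uniform over the whole model, therefore has a radius of at least the inverse fourth root of the sample size \citep{Li1989,Robins2006}. For sparse regression, \citet{Nickl2013} showed that honest balls cannot adapt to strong sparsity, and \citet{CaiGuo2018} found corresponding limits for estimating the loss.

In this paper, we show that the barrier disappears for a unit that is sometimes silent. We construct a statistic that is comparable to the error of a candidate model, including the error due to unrecorded inputs, up to an additive term of order $T^{-1/2}$ (Theorem~\ref{thm:loss}). From any estimator we then obtain an honest ball whose radius, for such a unit, matches the realized error of that estimator (Theorem~\ref{thm:ball}). With the lasso, $\rho$ inputs and polynomially many recorded units, the radius is of order $\sqrt{\rho\log T/T}$, although $\rho$ is unknown and coverage does not depend on it. The term $T^{-1/2}$ cannot be removed, and without silence the radius cannot be smaller than $T^{-1/4}$ (Theorem~\ref{thm:lower}). To our knowledge, these are the first confidence regions for point process networks that are honest without sparsity and adapt to it.

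It is classical that zeros of a density are unusually informative about a finite-dimensional parameter \citep{Ibragimov1981}. The difficulty here is to show that a few scalar statistics, computed near the zeros of the fitted intensity, detect an error in \emph{every} direction of a space of arbitrary dimension. We must control the state of the whole network at the times when the fitted intensity leaves zero. We do this with Rice's formula for piecewise deterministic processes \citep{Borovkov2008} and with perturbations of event times in the spirit of \citet{Carlen1990}, in forms whose constants do not depend on the size of the network.

\section{The Rectified Hawkes Process}\label{sec:hawkes}

Consider counting processes $N_1,\dots,N_n$ with no events before time $0$. Let
\[
x_k(t)=\int_{[0,t)}e^{-(t-s)}\,dN_k(s),\qquad x(t)=(x_1(t),\dots,x_n(t))^\top .
\]
The \emph{drive} and the intensity of unit $k$ are
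\begin{equation}\label{eq:model}
u_k(t)=\mu_k+\beta_k^\top x(t),\qquad \lambda_k(t)=\{u_k(t)\}_+ ,
\end{equation}
where $y_\pm=\max(\pm y,0)$ and the connectivity coefficients $\beta_k=(\beta_{k1},\dots,\beta_{kn})^\top$ may have either sign. The decay rate is known and fixes the unit of time.

Only the units $1,\dots,p$ are recorded, and $n\ge p$ is unknown. To simplify sample splitting, we take the experiment to be $[0,5T]$. We fix a recorded target unit $i$ and write $u=u_i$, $\mu=\mu_i$ and $\beta=\beta_i\in\R^n$. Vectors indexed by recorded units are extended by zeros.

The state $x(t)$ is a Markov process. Under Assumption~\ref{as:stable} below it has a unique stationary law $\pi$ \citep{Bremaud1996}. We regard $u_k$ and $\lambda_k$ as functions of the state, and put $\|H\|=(\E_\pi H^2)^{1/2}$ for any such function $H$.

\citet{WKS2020} work with intensities that are bounded away from zero. In the continuous-time model \eqref{eq:model}, however, inhibition forces silence.

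\begin{proposition}\label{prop:silent}
Let $\pi$ be a stationary law of \eqref{eq:model}. If $\beta_{kl}<0$ and $\mu_l>0$, then $\pi(u_k<0)>0$ or $\pi(u_l<0)>0$. In particular, a self-inhibiting unit with positive background rate is silent for a positive fraction of the time.
\end{proposition}

\section{Testing}\label{sec:test}

Choose constants $q\in(0,1)$ and $B>1$. A \emph{candidate} for the drive $u$ is a function $v=\nu+b^\top x$, where $b$ is supported on the recorded units and
\begin{equation}\label{eq:cand}
\frac1{2B}\le\nu\le2B,\qquad \sum_k|b_k|^q\le3B .
\end{equation}
These conditions concern the candidate, not the true network. We wish to test $H_0:u=v$ and, more ambitiously, to estimate $\|u-v\|$.

The idea is to plot the firing rate of unit $i$ against $v$. Under $H_0$ the plot has a sharp corner at zero. An error of size $d$ typically rounds or moves this corner over a window of width $d$. The window contains about $Td^2$ events, and the error changes their distribution by a constant amount. It should therefore be visible as soon as $d\gg T^{-1/2}$.

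Let $W=[4T,5T]$ and define the residual $dR(t)=dN_i(t)-v_+(t)\,dt$. With $G(y)=(1-y^2)_+^4$, the statistic that examines the corner at resolution $a$ is
\[
Z(a)=\frac1{Ta}\int_W G''\{v(t)/a\}\,dR(t).
\]
Errors of scale and large errors are detected by a statistic of the type proposed by \citet{Bierens1982},
\[
Z_0=\left(\int_0^1\!\!\int_\R\Big|\frac1T\int_W e^{\iota\xi v(t-h)}\,dR(t)\Big|^2\varphi(\xi)\,d\xi\,dh\right)^{1/2},
\]
where $\iota=\sqrt{-1}$ and $\varphi$ is the standard normal density. Put $a_*=1/(8B)$ and $a_j=2^jT^{-1/2}$. We combine the resolutions with an additive correction, as in multiscale testing \citep{Dumbgen2001}:
\begin{equation}\label{eq:Ehat}
\widehat E=Z_0+\max_{j\ge0:\ a_j\le a_*}\Big\{|Z(a_j)|-2^{j/2}T^{-1/2}\Big\}_+ .
\end{equation}
An empty maximum is zero. The statistic uses only the events of the target and of the units in the support of $b$.

\section{Theoretical Guarantees}\label{sec:theory}

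We impose two conditions on the network, with constants $\gamma<1<K$.

\begin{assumption}\label{as:stable}
The matrix $\Omega=(|\beta_{kl}|)$ has spectral norm at most $\gamma$, row sums at most $\gamma$, and column sums at most $K$.
\end{assumption}

This combines Assumptions 1 and 2 of \citet{WKS2020}. It places no limit on the number of nonzero coefficients.

\begin{assumption}\label{as:rate}
For every $k$, $|\mu_k|\le K$ and $\E_\pi\lambda_k\ge1/K$.
\end{assumption}

The lower bound concerns only the mean rate, and excludes units that hardly ever fire. Intensities may vanish and may be unbounded.

Let $\mathcal P$ be the class of all networks, of any size $n\ge p$, that satisfy both assumptions. Throughout, $c$ and $C$ are positive constants that depend only on $(\gamma,K,q,B)$ and may change from line to line.

\begin{theorem}\label{thm:loss}
Suppose that the network belongs to $\mathcal P$ and that $\log p\le cT$. Let $v$ be a candidate that is fixed or computed from the record up to time $3T$. For every $M\ge1$, the following holds with probability at least $1-C/M-CT^{-1/3}$. We have
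\begin{equation}\label{eq:up}
\widehat E\le C\big(\|u-v\|+MT^{-1/2}\big),
\end{equation}
and, if $\E_\pi v_-\ge1/(4B)$,
\begin{equation}\label{eq:low}
\|\beta-b\|_2+\|u-v\|\le C\big(\widehat E+MT^{-1/2}\big).
\end{equation}
In $\|u-v\|$ and $\E_\pi v_-$ the coefficients of $v$ are held fixed.
\end{theorem}

The condition $\E_\pi v_-\ge1/(4B)$ says that the candidate predicts some silence. It can be checked from the data. For such a candidate, rejecting when $\sqrt T\widehat E$ is large separates $H_0$ from all networks in $\mathcal P$ for which $\sqrt T\|u-v\|$ is large. The discrepancy may be spread over any number of edges, and their sources need not be recorded.

\section{Confidence Regions}\label{sec:confidence}

We now attach a radius to an arbitrary estimator. Estimating the loss on held-out data follows the general scheme of \citet{Robins2006}.

\textbf{Step 1}: Compute any estimator $\widetilde\beta$ of the recorded coefficients from the data on $[0,T]$. Keep its entries in decreasing order of magnitude for as long as the sum of the $q$th powers of the magnitudes is at most $3B$. Set the others to zero, and call the result $b$.

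\textbf{Step 2}: Choose $\nu\in[1/(2B),2B]$ to minimize $|\Psi(\nu)|$, where
\[
\Psi(\nu)=\frac1T\int_{2T}^{3T}\{\nu+b^\top x(t)\}_+\,dt-\frac{N_i([2T,3T])}T .
\]

\textbf{Step 3}: For the candidate $v=\nu+b^\top x$, compute $\widehat E$ and $\widehat S=T^{-1}\int_Wv_-(t)\,dt$.

\textbf{Step 4}: Given a multiplier $M\ge1$, report $\mathrm{CR}=\{\theta:\|\theta-b\|_2\le\widehat r\}$, where
\[
\widehat r=\begin{cases}
\min\{1+\|b\|_2,\ M(\widehat E+T^{-1/2})\},&\widehat S\ge1/(2B),\\
1+\|b\|_2,&\text{otherwise.}
\end{cases}
\]

The next condition is used to bound the radius. It plays no part in the coverage.

\begin{assumption}\label{as:silent}
The target unit satisfies $1/B\le\mu\le B$, $\sum_k|\beta_{ik}|^q\le B$ and $\E_\pi u_-\ge1/B$.
\end{assumption}

Assumption~\ref{as:stable} already gives the second inequality with $q=1$, and here $q$ may be any number below $1$. The last inequality quantifies the silence in Proposition~\ref{prop:silent}.

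\begin{theorem}\label{thm:ball}
Suppose that $\log p\le cT$, and let $\widetilde\beta$ be any estimator.
\begin{itemize}
\item[(a)] For every network in $\mathcal P$,
\[
\Pp\Big(\sum_{k\le p}(\beta_{ik}-b_k)^2+\sum_{k>p}\beta_{ik}^2\le\widehat r^{\,2}\Big)\ge1-C/M-CT^{-1/3}.
\]
\item[(b)] If Assumption~\ref{as:silent} also holds, then for every $M'\ge1$,
\[
\Pp\Big(\widehat r\le CM\big\{\|\widetilde\beta-\beta\|_2+M'T^{-1/2}\big\}\Big)\ge1-C/M'-CT^{-1/3}.
\]
\end{itemize}
\end{theorem}

Thus, on any subclass satisfying Assumption~\ref{as:silent}, every rate of estimation down to $T^{-1/2}$ is also the rate of a ball that is honest over all of $\mathcal P$. Part (a) gives simultaneous intervals $b_k\pm\widehat r$ for all recorded edges into the target, together with an upper confidence bound on the unrecorded ones. If $M$ tends to infinity, however slowly, the coverage tends to one without knowledge of $\gamma$, $K$ or $C$.

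For a concrete estimator, let $(\widetilde\mu,\widetilde\beta)$ minimize the convex function
\begin{equation}\label{eq:lasso}
(\theta_0,\theta)\mapsto\frac1{2T}\int_0^T(\theta_0+\theta^\top x)_+^2\,dt-\frac1T\int_0^T(\theta_0+\theta^\top x)\,dN_i+\tau\|\theta\|_1
\end{equation}
over $\R\times\R^p$.

\begin{corollary}\label{cor:lasso}
Suppose that Assumptions~\ref{as:stable}--\ref{as:silent} hold, that $p\le T^A$ for a fixed $A$, and that the $\rho=\|\beta\|_0$ inputs of the target are recorded. Take $\tau=C_A\sqrt{\log T/T}$ with a sufficiently large constant $C_A$. Then, for fixed $M$ and uniformly over such networks,
\[
\widehat r^{\,2}=O_p\left(\min\Big\{\frac{\rho\log T}T,\ \Big(\frac{\log T}T\Big)^{1-q/2}\Big\}\right).
\]
\end{corollary}

The two premises of Section~\ref{sec:intro} can now be tested. Reject the hypothesis that there are at most $\rho$ inputs, all recorded, if $\widehat r$ or the distance from $b$ to the $\rho$-sparse vectors exceeds a large multiple of $\sqrt{\rho\log T/T}$. The level is controlled under Assumption~\ref{as:silent}. By Theorem~\ref{thm:ball}(a), the test detects every network in $\mathcal P$ whose $\beta$ is farther from the hypothesis than a larger multiple of the same quantity.

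Our last result shows that silence is what makes this possible.

\begin{theorem}\label{thm:lower}
Fix a network that satisfies Assumptions~\ref{as:stable} and~\ref{as:rate} with strict inequalities. Enlarge it to $p=p_T$ units by adding independent Poisson processes of rate one, and record all units. Let $\mathcal C_T$ be any regions for $\beta$ whose asymptotic coverage is at least $1-\alpha>1/2$, uniformly over the networks in $\mathcal P$ with $n=p$. Then, at the enlarged network:
\begin{itemize}
\item[(a)] if $\beta\ne0$, the diameter of $\mathcal C_T$ is not $o_p(T^{-1/2})$;
\item[(b)] if $\lambda_i(t)$ is bounded below by a positive constant and $p\ge T^5$, the diameter of $\mathcal C_T$ is not $o_p(T^{-1/4})$.
\end{itemize}
\end{theorem}

For example, take $p=\lceil T^5\rceil$, $\mu>0$ and $B$ large. If the target receives only excitation, every honest region has diameter of order at least $T^{-1/4}$. If it inhibits itself, Corollary~\ref{cor:lasso} gives diameter $O_p(\sqrt{\log T/T})$.

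\section{Discussion}\label{sec:disc}

We have shown that the silent periods of a rectified Hawkes process make the error of a fitted model observable at the parametric rate. As a result, honesty over dense and partly recorded networks costs only a constant factor.

The results use the exact form of the rectifier and a common exponential kernel. Our constants are not explicit, and one of them comes from a compactness argument, so the choice of $M$ in finite samples needs further work. For general kernels the drive crosses zero at a random speed. It would be interesting to know whether restricting the statistic to fast crossings gives the same conclusions.

\begin{thebibliography}{99}\small
\bibitem[Bierens(1982)]{Bierens1982} Bierens, H. J. (1982) Consistent model specification tests. \emph{J. Econometrics}, 20, 105--134.
\bibitem[Bonnet et~al.(2023)]{Bonnet2023} Bonnet, A., Martinez Herrera, M. and Sangnier, M. (2023) Inference of multivariate exponential Hawkes processes with inhibition and application to neuronal activity. arXiv:2205.04107.
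\bibitem[Borovkov and Last(2008)]{Borovkov2008} Borovkov, K. and Last, G. (2008) On level crossings for a general class of piecewise-deterministic Markov processes. \emph{Adv. Appl. Probab.}, 40, 815--834.
\bibitem[Br\'emaud(1981)]{Bremaud1981} Br\'emaud, P. (1981) \emph{Point Processes and Queues}. Springer.
\bibitem[Br\'emaud and Massouli\'e(1996)]{Bremaud1996} Br\'emaud, P. and Massouli\'e, L. (1996) Stability of nonlinear Hawkes processes. \emph{Ann. Probab.}, 24, 1563--1588.
\bibitem[Cai and Guo(2018)]{CaiGuo2018} Cai, T. T. and Guo, Z. (2018) Accuracy assessment for high-dimensional linear regression. \emph{Ann. Statist.}, 46, 1807--1836.
\bibitem[Carlen and Pardoux(1990)]{Carlen1990} Carlen, E. A. and Pardoux, E. (1990) Differential calculus and integration by parts on Poisson space. In \emph{Stochastics, Algebra and Analysis in Classical and Quantum Dynamics}. Kluwer.
\bibitem[Chen et~al.(2017)]{Chen2017} Chen, S., Shojaie, A., Shea-Brown, E. and Witten, D. (2017) The multivariate Hawkes process in high dimensions: beyond mutual excitation. arXiv:1707.04928.
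\bibitem[Costa et~al.(2020)]{Costa2020} Costa, M., Graham, C., Marsalle, L. and Tran, V. C. (2020) Renewal in Hawkes processes with self-excitation and inhibition. \emph{Adv. Appl. Probab.}, 52, 879--915.
\bibitem[Davis and Kresin(2026)]{Davis2026} Davis, L. and Kresin, C. (2026) Optimal estimating equations for compact-memory Hawkes processes. arXiv:2606.22730.
\bibitem[D\"umbgen and Spokoiny(2001)]{Dumbgen2001} D\"umbgen, L. and Spokoiny, V. G. (2001) Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.}, 29, 124--152.
\bibitem[Duverger and Rousseau(2026)]{Duverger2026} Duverger, M. and Rousseau, J. (2026) The Bernstein--von Mises theorem and efficiency for semiparametric inference in multivariate Hawkes processes. arXiv:2603.23655.
\bibitem[Fuchs-Kreiss et~al.(2025)]{Kreiss2025} Fuchs-Kreiss, A., Mammen, E. and Polonik, W. (2025) Common drivers in sparsely interacting Hawkes processes. arXiv:2504.03916.
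\bibitem[Hansen et~al.(2015)]{Hansen2015} Hansen, N. R., Reynaud-Bouret, P. and Rivoirard, V. (2015) Lasso and probabilistic inequalities for multivariate point processes. \emph{Bernoulli}, 21, 83--143.
\bibitem[Hawkes(1971)]{Hawkes1971} Hawkes, A. G. (1971) Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika}, 58, 83--90.
\bibitem[Ibragimov and Has'minskii(1981)]{Ibragimov1981} Ibragimov, I. A. and Has'minskii, R. Z. (1981) \emph{Statistical Estimation: Asymptotic Theory}. Springer.
\bibitem[Li(1989)]{Li1989} Li, K.-C. (1989) Honest confidence regions for nonparametric regression. \emph{Ann. Statist.}, 17, 1001--1008.
\bibitem[Linkerh\"agner et~al.(2026)]{Link2026} Linkerh\"agner, J., Bortolasi, M., Baldassari, L., de Hoop, M. V. and Dokmani\'c, I. (2026) On minimal observation time for recovering latent Hawkes networks. arXiv:2605.08400.
\bibitem[Mossel and Sridhar(2026)]{Mossel2026} Mossel, E. and Sridhar, A. (2026) Detecting mutual excitations in non-stationary Hawkes processes. arXiv:2601.11717.
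\bibitem[Negahban et~al.(2012)]{Negahban2012} Negahban, S., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012) A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers. \emph{Statist. Sci.}, 27, 538--557.
\bibitem[Nickl and van~de Geer(2013)]{Nickl2013} Nickl, R. and van de Geer, S. (2013) Confidence sets in sparse regression. \emph{Ann. Statist.}, 41, 2852--2876.
\bibitem[Robins and van~der Vaart(2006)]{Robins2006} Robins, J. and van der Vaart, A. (2006) Adaptive nonparametric confidence sets. \emph{Ann. Statist.}, 34, 229--253.
\bibitem[van~de Geer(1995)]{vdG1995} van de Geer, S. (1995) Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. \emph{Ann. Statist.}, 23, 1779--1801.
\bibitem[H.~Wang et~al.(2020)]{WangXie2020} Wang, H., Xie, L., Cuozzo, A., Mak, S. and Xie, Y. (2020) Uncertainty quantification for inferring Hawkes networks. arXiv:2006.07506.
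\bibitem[Wang, Kolar and Shojaie(2020)]{WKS2020} Wang, X., Kolar, M. and Shojaie, A. (2020) Statistical inference for networks of high-dimensional point processes. arXiv:2007.07448.
\bibitem[Wang and Shojaie(2021)]{WangShojaie2021} Wang, X. and Shojaie, A. (2021) Causal discovery in high-dimensional point process networks with hidden nodes. \emph{Entropy}, 23, 1622.
\end{thebibliography}

\clearpage
\section*{Appendix~A: Proof of Main Results}

The main work is in Proposition~\ref{prop:pop} of Appendix~B, which shows that the population version of $\widehat E$ is comparable to $\|u-v\|$. Theorem~\ref{thm:loss} adds a variance calculation, and Theorem~\ref{thm:ball} checks that Steps 1 and 2 preserve the accuracy of the initial estimator. Appendix~B does not use any result of this appendix.

Unless stated otherwise, the process is stationary. All processes are constructed by thinning independent Poisson random measures, one for each unit. We write $\|\cdot\|_{(r)}$ for the $L^r$ norm of a random variable, $e_k$ for the coordinate vectors, and $d\widetilde N_k=dN_k-\lambda_k\,dt$. A \emph{form} is a function $\zeta=w_0+w^\top x$. We put
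\[
\delta=u-v,\qquad g=u_+-v_+,\qquad z(a)=a^{-1}\E[G''(v/a)\,g],
\]
\[
z_0^2=\int_0^1\!\!\int_\R\big|\E[e^{\iota\xi v(0)}g(x(h))]\big|^2\varphi(\xi)\,d\xi\,dh .
\]

\subsection*{Proof of Theorem~\ref{thm:loss}}

\paragraph{Reduction to a fixed candidate.}
Let $x'$ start at time $3T$ from an independent draw of $\pi$, and drive it by the same Poisson measures as the observed process. It is stationary and independent of the candidate. By Lemma~\ref{lem:basic}(a), for every $k$ and $t\ge3T$,
\[
\E|x_k(t)-x_k'(t)|+\E|\lambda_k(t)-\lambda_k'(t)|\le Ce^{-(1-\gamma)(t-3T)} .
\]
Hence, outside an event of probability $Cpe^{-cT}$, the recorded units have the same events in both processes after time $4T-1$, and $\sum_{k\le p}|x_k-x_k'|\le e^{-cT}$ from then on. Since $a_j^{-2}\le T$, each of our statistics then changes by at most $CTe^{-cT}$ times a variable of bounded mean. This is negligible. We may therefore take the process to be stationary and the candidate to be fixed. The same argument applies to $\widehat S$ and, starting at time $T$, to the values of $\Psi$.

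\paragraph{Variances.}
Let $T^{-1/2}\le a\le a_*$ and $F_a=a^{-1}G''(v/a)g$. Then
\[
Z(a)=\frac1{Ta}\int_WG''(v/a)\,d\widetilde N_i+\frac1T\int_WF_a(x(t))\,dt,\qquad \E Z(a)=z(a).
\]
Lemma~\ref{lem:level}(a,b) gives
\[
\E[u_+\one\{|v|\le a\}]\le Ca(a+\|\delta\|),\qquad \E F_a^2\le C\|\delta\|^2/a .
\]
So the martingale term has variance at most $C(1+\|\delta\|/a)/T$.

For the time average, note that
\[
|F_a(x)-F_a(x')|\le Ca^{-2}(1+|u|+|v|)(|u-u'|+|v-v'|).
\]
Couple $x$ with a copy $x'$ started independently at time $0$. By Lemma~\ref{lem:basic}(a), the last factor decays exponentially in $L^1$, and by interpolation it does so in $L^4$. The covariance of $F_a$ at lag $s$ is therefore at most $C\min\{\|\delta\|^2/a,\ T^2e^{-cs}\}$ in absolute value. Integrating over $s$ gives
\begin{equation}\label{eq:var}
\Var\, Z(a_j)\le C\big\{T^{-1}+2^{-j}\|\delta\|T^{-1/2}+2^{-j}\|\delta\|^2T^{-1/2}\log T\big\}.
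\end{equation}
In the same way, the covariance of $e^{\iota\xi v(t-h)}g(x(t))$ at lag $s$ is at most $C(1+|\xi|)e^{-cs}$ in absolute value. The inner average in $Z_0$ thus has variance at most $C(1+|\xi|)/T$, and the triangle inequality gives $\E(Z_0-z_0)^2\le C/T$.

\paragraph{Conclusion.}
Let $\epsilon$ be a small constant and $t_j=\epsilon\|\delta\|+(M+2^{j/2})T^{-1/2}$. Then $t_j^2$ is at least each of $M2^{j/2}/T$, $\epsilon M\|\delta\|T^{-1/2}$ and $\epsilon^2\|\delta\|^2$. Use these three bounds for the three terms of \eqref{eq:var}. Chebyshev's inequality and a sum over $j$ show that, with probability at least $1-C/M-CT^{-1/3}$,
\[
|Z_0-z_0|\le MT^{-1/2}\qquad\text{and}\qquad|Z(a_j)-z(a_j)|\le t_j\quad\text{for all }j.
\]
On this event, Proposition~\ref{prop:pop}(a) gives \eqref{eq:up}.

For \eqref{eq:low}, Lemma~\ref{lem:basic}(d) gives $\|\beta-b\|_2\le C\|\delta\|$, so it suffices to bound $\|\delta\|$. We may assume $\|\delta\|\ge T^{-1/2}$. If $z_0\ge c\|\delta\|$, we are done. Otherwise Proposition~\ref{prop:pop}(b) provides a grid point $a_j\in[\|\delta\|,2\|\delta\|]$ with $a_j\le a_*$ and $|z(a_j)|\ge c\|\delta\|$. Since
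\[
2^{j/2}T^{-1/2}=(a_jT^{-1/2})^{1/2}\le\epsilon\|\delta\|+T^{-1/2}/\epsilon,
\]
we get $\widehat E\ge(c-3\epsilon)\|\delta\|-(M+2/\epsilon)T^{-1/2}$. Take $\epsilon=c/6$. \qed

\subsection*{Proof of Theorem~\ref{thm:ball}}

By the reduction above and Lemma~\ref{lem:basic}(b),
\begin{equation}\label{eq:Shat}
|\widehat S-\E_\pi v_-|<1/(4B)
\end{equation}
with probability at least $1-C/T$.

\paragraph{Part (a).}
The radius $1+\|b\|_2$ always covers $\beta$, because $\|\beta\|_2\le1$. If $\widehat S\ge1/(2B)$ and \eqref{eq:Shat} holds, then \eqref{eq:low} applies. Use it with $M/C$ in place of $M$. For $M\le C$ there is nothing to prove.

\paragraph{Part (b).}
We first show that $\|b-\beta\|_2\le5\|\Delta\|_2$, where $\Delta=\widetilde\beta-\beta$. This is clear if $b=\widetilde\beta$. Otherwise let $h>0$ be the largest discarded magnitude, so that $\sum_{|\widetilde\beta_k|\ge h}|\widetilde\beta_k|^q>3B$. The entries with $|\widetilde\beta_k|\le2|\beta_{ik}|$ contribute at most $2B$ to this sum. The others have $|\Delta_k|\ge|\widetilde\beta_k|/2$, and hence $\|\Delta\|_2^2\ge Bh^{2-q}/4$. On a discarded coordinate, $|\beta_{ik}|\le2h$ or $|\beta_{ik}|\le2|\Delta_k|$. Therefore
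\[
\|b-\beta\|_2^2\le5\|\Delta\|_2^2+4Bh^{2-q}\le21\|\Delta\|_2^2 .
\]

Put $\epsilon=\|b-\beta\|_2+M'T^{-1/2}$. Since $\widehat r\le C$, we may assume that $\epsilon$ is below a small constant. Let $\nu^*=\mu+(\beta-b)^\top\E_\pi x$. Lemma~\ref{lem:basic}(d) gives $\|\nu^*+b^\top x-u\|\le C\epsilon$. Interpolation between $\ell_q$ and $\ell_2$ gives $|\nu^*-\mu|\le C\|b-\beta\|_1\le C\epsilon^c$, so $\nu^*$ is at distance at least $c$ from the ends of $[1/(2B),2B]$.

Since $\E u_+\ge1/K$ and $\|u\|\le C$, we have $\pi(u>c)\ge c$. For $0<s\le c$ it follows that
\[
\pm\E_\pi\big[(\nu^*\pm s+b^\top x)_+-u_+\big]\ge cs-C\epsilon .
\]
With probability at least $1-C/M'-C/T$, the two values $\Psi(\nu^*\pm s)$ are within $M'T^{-1/2}$ of these expectations. This follows from Lemma~\ref{lem:basic}(b) and the bound $CT$ on the variance of $\widetilde N_i([2T,3T])$. Take $s$ to be a large multiple of $\epsilon$. The continuous nondecreasing function $\Psi$ is then negative at $\nu^*-s$ and positive at $\nu^*+s$. Thus $|\nu-\nu^*|\le s$ and $\|u-v\|\le C\epsilon$.

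In particular $\E_\pi v_-\ge3/(4B)$, so \eqref{eq:Shat} gives $\widehat S\ge1/(2B)$. The result follows from \eqref{eq:up}. \qed

\subsection*{Proof of Corollary~\ref{cor:lasso}}

By Theorem~\ref{thm:ball}(b), it suffices to bound $\|\widetilde\beta-\beta\|_2$. We follow the usual argument for convex losses \citep{Negahban2012}. Constants may depend on $A$.

Let $\chi(y)=\min\{1,(y/h-1)_+\}$ for a small constant $h$. We claim that
\begin{equation}\label{eq:RE}
\E[\chi(u)\zeta^2]\ge c\|\zeta\|^2\qquad\text{for every form }\zeta .
\end{equation}
Lemmas~\ref{lem:level} and~\ref{lem:nondeg} apply with $v=u$. Take $\|\zeta\|=1$ and write $\zeta=\eta u+\zeta'$ as in \eqref{eq:split}. If $\|\zeta'\|$ is below a small constant, then $|\eta|\ge c$, and \eqref{eq:RE} holds because $\E[\chi(u)u^2]\ge c$ uniformly in small $h$. Otherwise Lemma~\ref{lem:nondeg}(b) gives $\Pi_0(\zeta^2\wedge1)\ge c$. By Lemma~\ref{lem:level}(b), a similar bound holds at all levels in $[2h,3h]$ when $h$ is small. This proves \eqref{eq:RE}.

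Let $X=(1,x_1,\dots,x_p)^\top$ and $\epsilon=(1-q)/8$. With probability tending to one, the observed process satisfies:
\begin{itemize}
\item[(i)] $\|X(t)\|_\infty\le T^{\epsilon/4}$ on $[0,T]$;
\item[(ii)] the time averages over $[0,T]$ of $\chi(u)X_kX_l$ and $u_+X_k^2$ are within $T^{-1/2+\epsilon}$ of their stationary means, for all $k,l$;
\item[(iii)] $\|T^{-1}\int_0^TX\,d\widetilde N_i\|_\infty\le\tau_0:=C\sqrt{\log T/T}$.
\end{itemize}
Here (i) follows from the moment bounds and $\sup_{[t,t+1]}x_k\le e\,x_k(t+1)$. For (ii), truncate the coordinates at $T^{\epsilon/4}$, which changes the means by $o(1/T)$, and apply Lemma~\ref{lem:basic}(b) with a large $r$. For (iii), stop when (i) fails and use Bernstein's inequality \citep{vdG1995}. It states that a martingale with jumps bounded by $J$ exceeds $y$, while its predictable variation is at most $V$, with probability at most $\exp\{-y^2/(2V+2Jy)\}$.

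Let $\Delta=(w_0,w)$ satisfy $\|\Delta\|_1\le T^{-2\epsilon}$, and suppose that \eqref{eq:lasso} is no larger at $(\mu,\beta)+\Delta$ than at $(\mu,\beta)$. Put $\zeta=\Delta^\top X$. By (i), $|\zeta(t)|\le h$, so the loss is exactly quadratic wherever $\chi(u)>0$. From \eqref{eq:RE}, (ii) and (iii),
\[
c\|\zeta\|^2\le2\tau_0\|\Delta\|_1+\tau(\|\beta\|_1-\|\beta+w\|_1).
\]
Let $\bar\rho=1+\sum_k\min(1,|\beta_{ik}|/\tau)\le1+\min(\rho,B\tau^{-q})$. Splitting the coordinates according to whether $|\beta_{ik}|>\tau$ gives
\[
\|\beta\|_1-\|\beta+w\|_1\le2\sqrt{\bar\rho}\,\|w\|_2+2\tau\bar\rho-\|w\|_1 .
\]
Also $\|w\|_2\le C\|\zeta\|$ and $|w_0|\le\|\zeta\|+C\|w\|_1$. When $\tau/\tau_0$ is large, we obtain
\[
c\|\zeta\|^2+\tfrac12\tau\|w\|_1\le C\tau\sqrt{\bar\rho}\,\|\zeta\|+2\tau^2\bar\rho .
\]
Hence $\|w\|_2^2\le C\tau^2\bar\rho$ and $\|\Delta\|_1\le C\tau\bar\rho=o(T^{-2\epsilon})$. The convex sublevel set of \eqref{eq:lasso} therefore does not reach the sphere $\|\Delta\|_1=T^{-2\epsilon}$. A minimizer exists, and every minimizer satisfies these bounds. \qed

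\subsection*{Proof of Theorem~\ref{thm:lower}}

Constants here may depend on the fixed network. It suffices to find, for each small $\epsilon>0$, a mixture of networks in $\mathcal P$ with two properties. Its total variation distance from the given network is at most $C\epsilon+o(1)$, and its coefficient vectors are at distance at least $d_T$ from $\beta$, where $d_T$ has the stated order. Indeed, the event that $\mathcal C_T$ contains the given $\beta$ and has diameter below $d_T$ has probability at most $\alpha+o(1)$ under the mixture. If the diameter were $o_p(d_T)$, this event would have probability at least $1-\alpha-o(1)$ under the given network, which is impossible for small $\epsilon$.

We use two facts. If one intensity is changed from $\lambda$ to $\lambda'$, the Kullback--Leibler divergence of the new law from the old is at most $\E'\int(\lambda'-\lambda)^2/\lambda\,dt$. Also, by the coupling in Lemma~\ref{lem:basic}(a), adding a term $Y$ to the drive of the target changes each stationary mean rate by at most $C\,\E|Y|$, with the expectation taken in stationarity.

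\paragraph{Part (a).}
Multiply $(\mu,\beta)$ by $1+\epsilon T^{-1/2}$. The network stays in $\mathcal P$ for large $T$, and the divergence is at most $C\epsilon^2$.

\paragraph{Part (b).}
Let $m=\lceil\sqrt T\rceil$, and let $y_1,\dots,y_m$ be the states of $m$ independent Poisson units of rate one. Add
\[
Y=\frac\epsilon m\sum_{s=1}^m(y_s-1)\ge-\epsilon
\]
to the drive of the target. This moves $\beta$ by $\epsilon m^{-1/2}\asymp\epsilon T^{-1/4}$. For small $\epsilon$ and large $T$, the new network is in $\mathcal P$. Its law on $[0,5T]$ is absolutely continuous with respect to the old one, so $u$ and $u+Y$ remain bounded below by a positive constant.

Suppose first that the new inputs are unrecorded. Let $\widehat Y$ and $V$ be the conditional mean and variance of $Y$ given the recorded past. The target has intensity $u+\widehat Y$ with respect to that past. The process $Y$ has drift $-Y$ and no jumps in common with the recorded units. The filtering equation \citep[Chapter~IV]{Bremaud1981} therefore reads
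\[
d\widehat Y=-\widehat Y\,dt+\frac V{u+\widehat Y}\{dN_i-(u+\widehat Y)\,dt\},\qquad\widehat Y(0)=-\epsilon .
\]
Since $\E V^2\le\E(Y-\E Y)^4\le C\epsilon^4/m^2$, we have $\E\widehat Y(t)^2\le\epsilon^2e^{-2t}+C\epsilon^4/T$. The divergence from the given network is at most $C\epsilon^2$.

We now hide these inputs among the recorded units, by the soft covering argument of information theory. Take $m$ disjoint groups of $J=\lceil T^4\rceil$ recorded Poisson units. For $s=1,\dots,m$ in turn, replace the unrecorded input $y_s$ by a uniformly chosen member of group $s$. We show that each replacement costs $O(1/T)$ in total variation, which completes the proof.

Condition on the other inputs. Let $D$ be the record of the original units, $P(D\mid y)$ its density when $y_s=y$, and $\bar P(D)$ its marginal density. Put $L(y)=P(D\mid y)/\bar P(D)$. The likelihood ratio for the replacement is the average of $L$ over the $J$ independent members of the group. Truncating $L$ at $T^2$ bounds its $L^1$ distance from one by
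\[
(T^2/J)^{1/2}+2\,\Pp\{L(y_s)>T^2\}.
\]
Let $P_0$ be the density of $D$ when $y_s-1$ is replaced by zero. By Markov's inequality, $\Pp(P_0/\bar P>T)\le1/T$. Also,
\[
\Pp\Big\{\frac{P(D\mid y_s)}{P_0(D)}>T\ \Big|\ y_s\Big\}\le\frac1T\int\frac{P(\cdot\mid y_s)^2}{P_0}
\le\frac1T\exp\Big\{\frac C{m^2}\int_0^{5T}(y_s-1)^2dt\Big\}.
\]
The last step holds because a squared likelihood ratio times $\exp\{-\int(\lambda'-\lambda)^2/\lambda\,dt\}$ is a supermartingale. The time integral has mean and variance $O(T)$, so it is at most $CT$ with probability $1-O(1/T)$. Hence $\Pp\{L(y_s)>T^2\}\le C/T$. \qed

\clearpage
\section*{Appendix~B: Auxiliary Results}

The lemmas and Proposition~\ref{prop:pop} are stated under Assumptions~\ref{as:stable} and~\ref{as:rate}. The symbol $\omega$ denotes a nondecreasing function with $\omega(0+)=0$ that depends only on $(\gamma,K,q,B)$ and may change from line to line. The generator of the state is
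\[
\cL H=-x^\top\nabla H+\sum_k\lambda_kD_kH,\qquad D_kH(x)=H(x+e_k)-H(x).
\]
We say that $F$ has \emph{Lipschitz vector} $\ell\in[0,\infty)^n$ if $|F(x)-F(x')|\le\ell^\top|x-x'|$, with absolute values taken coordinatewise.

\begin{lemma}\label{lem:basic}
Let $r\ge2$, and let $F,F'$ have Lipschitz vectors $\ell,\ell'$.
\begin{itemize}
\item[(a)] Two solutions driven by the same Poisson measures satisfy
\[
\E|x(t)-x'(t)|\le e^{t(\Omega-I)}\,\E|x(0)-x'(0)|
\]
coordinatewise. Moreover, $\|x_k(t)\|_{(r)}+\|u_k(t)\|_{(r)}\le C_r$ if the process starts empty or from $\pi$, even if some units are prevented from firing.
\item[(b)] $\|F-\E F\|_{(r)}\le C_r\|\ell\|_2$. For either start and $T\ge1$,
\[
\Big\|\int_0^TF(x(t))\,dt-T\,\E_\pi F\Big\|_{(r)}\le C_r\sqrt T\,\|\ell\|_1 .
\]
\item[(c)] $|\Cov(F,F')|\le C\|\ell\|_1\|\ell'\|_2^{1-\kappa}\|\ell'\|_\infty^\kappa$, where $\kappa=(1-\gamma)/(2K)$.
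\item[(d)] Every form $\zeta=w_0+w^\top x$ satisfies
\[
c\|w\|_2\le\|\zeta-\E\zeta\|\le C\|w\|_2,\qquad\|\zeta\|_{(r)}+\|\cL\zeta\|_{(r)}\le C_r\|\zeta\| .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Events of unit $k$ that occur in only one solution have intensity $|\lambda_k-\lambda_k'|\le(\Omega|x-x'|)_k$. Gronwall's inequality gives the first claim. Let $m(t)=\max_k\|x_k(t)\|_{(r)}$. For an empty start it is finite, by comparison with a linear birth process. H\"older's inequality gives
\[
\frac d{dt}\E x_k^r\le-r\,\E x_k^r+r(K+\gamma m)(1+m)^{r-1}.
\]
At a maximizing $k$ this is negative once $m>C_r$. So $m\le C_r$, and Fatou's lemma transfers the bound to $\pi$. The same differential inequality holds when some units cannot fire.

(b) Let $P_t$ be the transition semigroup. By (a), $P_tF$ has Lipschitz vector $\ell(t)=e^{t(\Omega^\top-I)}\ell$. By Assumption~\ref{as:stable}, $\|\ell(t)\|_j\le e^{-(1-\gamma)t}\|\ell\|_j$ for $j=1,2$. The martingale $s\mapsto P_{t-s}F(x(s+))$ is the compensated sum of its jumps, so
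\begin{equation}\label{eq:rep}
F(x(t))-P_tF(x(0))=\sum_k\int_0^tD_kP_{t-s}F(x(s))\,d\widetilde N_k(s).
\end{equation}
The Burkholder--Rosenthal inequality bounds the $r$th moment of $\sum_k\int H_k\,d\widetilde N_k$ by
\[
C_r\,\E\Big(\int\sum_kH_k^2\lambda_k\,ds\Big)^{r/2}+C_r\,\E\int\sum_k|H_k|^r\lambda_k\,ds .
\]
In \eqref{eq:rep} we have $|H_k(s)|\le\ell_k(t-s)$. Minkowski's inequality and (a) bound the $L^r$ norm by $C_r\|\ell\|_2$. Also $\|P_tF(x(0))-\E_\pi F\|_{(r)}\le C_r\|\ell(t)\|_1$. Letting $t\to\infty$ gives the first claim. For the second, integrate \eqref{eq:rep} over $t\le T$. The new integrands are bounded by the coordinates of $\int_0^\infty\ell(s)\,ds$, whose Euclidean norm is at most $C\|\ell\|_2$.

(c) By \eqref{eq:rep}, $|\Cov(F,F')|\le C\int_0^\infty\|\ell(s)\|_1\|\ell'(s)\|_\infty\,ds$. The bound on the column sums gives
\[
\|\ell'(s)\|_\infty\le\min\{\|\ell'\|_2,\ e^{Ks}\|\ell'\|_\infty\}\le e^{\kappa Ks}\|\ell'\|_2^{1-\kappa}\|\ell'\|_\infty^\kappa .
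\]

(d) The function $\cL\zeta=\sum_kw_k(\lambda_k-x_k)$ has mean zero and Lipschitz vector $(\Omega^\top+I)|w|$. By (b), both $\cL\zeta$ and $\zeta-\E\zeta$ have $L^r$ norm at most $C_r\|w\|_2$. The identity $\E\cL(\zeta^2)=0$ gives
\[
\|w\|_2^2/K\le\sum_kw_k^2\,\E\lambda_k=-2\,\Cov(\zeta,\cL\zeta)\le C\|\zeta-\E\zeta\|\,\|w\|_2 .
\]
The claims follow.
\end{proof}

The next lemma shows that one or two coordinates can be moved slightly without much effect on the law of the whole path. For $d\in\R^n$, let $x^d(t)=x(t)+e^{-t}d$.

\begin{lemma}\label{lem:shift}
If $d$ has at most two nonzero entries, the laws of $x$ and $x^d$ on $[0,1]$ are within $\omega(\|d\|_1)$ in total variation.
\end{lemma}

\begin{proof}
Shifts are bijections and compose additively, so it suffices to treat $d=\epsilon e_k$ with small $\epsilon>0$. Let $F$ be a function of the path on $[0,1]$ with $0\le F\le1$. For $s<0$, let $x^{(s)}$ be the solution, for the same Poisson measures, with an extra event of unit $k$ inserted at time $s$. Put $\psi_F(s)=\E[\lambda_k(s)F(x^{(s)})]$.

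Let $L\ge1$ and $J=[-L-2,-2]$. The Markov property and the definition of the intensity give $\E[F(x)N_k(J)]=\int_J\psi_F(s)\,ds$. By Lemma~\ref{lem:basic}(b), $N_k(J)$ has variance at most $CL$. Since $\E\lambda_k\ge1/K$,
\begin{equation}\label{eq:insert}
\E F(x)=\frac1{L\,\E\lambda_k}\int_J\psi_F(s)\,ds+O(L^{-1/2}).
\end{equation}

For $s\in J$ let $s'=\log(e^s+\epsilon)$. Suppose that $h:=\epsilon e^{L+2}\le1/2$. Then $0<s'-s\le h$ and $ds'/ds=1+O(h)$. As long as their other events agree, $x^{(s)}$ and $x^{(s')}$ differ only in coordinate $k$, by a deterministic function whose absolute integral is at most $2h$. By the bound on the column sums, the conditional probability of ever disagreeing, given the past at time $s$, is at most $2Kh$. If they never disagree, then $x^{(s')}=(x^{(s)})^d$ on $[0,1]$.

Moreover, $\E|\lambda_k(s')-\lambda_k(s)|\le Ch$. With $F^d(x)=F(x^d)$, we conclude that $|\psi_{F^d}(s)-\psi_F(s')|\le Ch$. Apply \eqref{eq:insert} to $F$ and $F^d$, and change variables, using $0\le\psi_F\le C$. This gives
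\[
|\E F(x^d)-\E F(x)|\le C(L^{-1/2}+\epsilon e^L).
\]
Take $L=\frac12\log(1/\epsilon)$.
\end{proof}

From now on $v=\nu+b^\top x$ is a form satisfying \eqref{eq:cand}; the support of $b$ is irrelevant. Between events, $v$ has derivative $\nu-v$. For $y<\nu$, let $U_y$ be the number of $t\in(0,1]$ with $v(t)=y$. As $v$ is left-continuous, these are the times at which it reaches $y$ continuously from below. Define a finite measure on states by
\[
\Pi_y(H)=\frac1{\nu-y}\,\E\sum_{t\in(0,1]:\ v(t)=y}H(x(t)),\qquad f(y)=\Pi_y(1).
\]
A change of variables between successive events gives Rice's formula,
\begin{equation}\label{eq:rice}
\E[H\,\one\{v\in J\}]=\int_J\Pi_y(H)\,dy,\qquad J\subset(-\infty,\nu).
\end{equation}
In particular, $f$ is the density of $v$ below $\nu$.

\begin{lemma}\label{lem:level}
Let $|y|\le a_*$.
\begin{itemize}
\item[(a)] $f(y)\le C$, and $\|U_y\|_{(r)}\le C$ for some $r>1$ depending only on $q$.
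\item[(b)] $\Pi_y(\zeta^2)\le C\|\zeta\|^2$ for every form $\zeta$. Let $\zeta_1,\zeta_2$ be forms of norm at most one, and let $\phi$ be locally Lipschitz with $|\phi(z)|+|\nabla\phi(z)|\le1+|z|$. Then
\[
\big|\Pi_y\{\phi(\zeta_1,\zeta_2)\}-\Pi_0\{\phi(\zeta_1,\zeta_2)\}\big|\le\omega(|y|).
\]
\item[(c)] If $\E v_-\ge1/(4B)$, then $\|b\|_\infty\ge c$ and $f(0)\ge c$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $|y|<2a_*$, so that $\nu-y\ge1/(4B)$. Between two passages through $y$, the process must jump below $y$. Hence
\begin{equation}\label{eq:U}
U_y\le1+\sum_k\int_0^1\one\{|v(t)-y|\le|b_k|\}\,dN_k(t).
\end{equation}
Taking expectations and using H\"older's inequality,
\[
f(y)\le C+C\sum_k\Pp(|v-y|\le|b_k|)^q .
\]
Put $d(y)=2a_*-|y|$ and $Q=\sup_{|y|<2a_*}d(y)f(y)$, which is finite because $n$ is. At most $Cd(y)^{-q}$ indices have $|b_k|>d(y)/2$. For the others, the probability is at most $4Q|b_k|/d(y)$. Thus $f(y)\le Cd(y)^{-q}(1+Q^q)$. It follows that $Q\le C(1+Q^q)$, and so $Q\le C$. We conclude that $f\le C$ on $[-3a_*/2,3a_*/2]$ and that
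\begin{equation}\label{eq:small}
\Pp(|v-y|\le h)\le Ch\qquad\text{for }|y|\le a_*,\ h>0.
\end{equation}

Now take $1<r<\min(2,1/q)$. The compensator of the sum in \eqref{eq:U} has $L^r$ norm at most
\[
\sum_k\big\|\lambda_k\one\{|v-y|\le|b_k|\}\big\|_{(r)}\le C\sum_k|b_k|^q\le C .
\]
The variance of the compensated sum equals the mean of the compensator. This proves (a).

(b) Let $H$ be continuously differentiable, with $H$ and $\nabla H$ of polynomial growth. The increment of $\one\{v\ge y\}H$ over $[0,1]$ has mean zero. Separating the continuous passages through $y$ from the other changes gives
\begin{equation}\label{eq:balance}
(\nu-y)\Pi_y(H)=-\E[\one\{v\ge y\}\cL H]-\sum_k\E\big[\lambda_kH(x+e_k)\big(\one\{v+b_k\ge y\}-\one\{v\ge y\}\big)\big].
\end{equation}
Put $q'=(1+q)/2$, $r'=2/(1-q')$, and $[H]=\|\cL H\|_{(r')}+\max_k\|H(x+e_k)\|_{(r')}$. By H\"older's inequality and \eqref{eq:small}, $|\Pi_y(H)|\le C[H]$.

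Let $J$ be the half-open interval between $0$ and $y$, and let $A_k$ be the event that exactly one of $v$ and $v+b_k$ lies in $J$. Subtracting \eqref{eq:balance} at the two levels gives
\[
|\Pi_y(H)-\Pi_0(H)|\le C[H]\Big\{|y|^{q'}+\sum_k\Pp(A_k)^{q'}\Big\}.
\]
If $|b_k|\le a_*/2$, then $\Pp(A_k)\le C\min(|y|,|b_k|)$. These terms sum to at most $C|y|^{q'-q}$. There are at most $C$ other indices. For any one of them, the shifts by $j(2|y|/b_k)e_k$, $j=1,\dots,m$, move $v(0)$ by $2j|y|$. Thus at most one of the shifted values falls in a given interval of length $|y|$. By Lemma~\ref{lem:shift}, any such interval has probability at most $1/m+\omega(Cm|y|)$ under the law of $v$. Choosing $m$ suitably, we obtain
\begin{equation}\label{eq:cont}
|\Pi_y(H)-\Pi_0(H)|\le[H]\,\omega(|y|).
\end{equation}

Let $\zeta=(\zeta_1,\zeta_2)$, and let $w_k\in\R^2$ collect the coefficients of $x_k$. If $\phi$ and its first two derivatives are bounded by $D(1+|z|)^2$, Taylor's formula gives
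\[
|\cL\phi(\zeta)-\nabla\phi(\zeta)^\top\cL\zeta|\le CD(1+|\zeta|)^2\sum_k\lambda_k|w_k|^2 .
\]
So $[\phi(\zeta)]\le CD$ by Lemma~\ref{lem:basic}(a,d). Taking $\phi(z)=z_1^2$ proves the first claim. For the second, mollify $\phi$ at scale $\epsilon\le1$. This changes it by at most $C\epsilon(1+|z|)$ and gives $D=C/\epsilon$. By \eqref{eq:cont}, the difference is at most $C\epsilon+C\omega(|y|)/\epsilon$. Minimize over $\epsilon$.

(c) Since $\nu>0$, we have $\E v_-\le C\|b\|_1\le C\|b\|_\infty^{1-q}$. This gives the first claim.

As $\|v\|\le C$, there are constants with $\Pp(-C_1<v<0)\ge c_1$. Choose a constant $L$ with $e^{-L}(\nu+C_1)\le\nu/2$. For a small $\sigma$, let $S=\{k:|b_k|>\sigma\}$. Let $x^\circ$ start from $\pi$, with the units of $S$ prevented from firing on $[0,L]$, and write $v^\circ=v(x^\circ)$. The absolute jumps of $v^\circ$ have expected sum at most $C\sigma^{1-q}$.

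The proof of \eqref{eq:small} used only the dynamics of $v$ and the moment bounds. Applied to the expected occupation measure of $v^\circ$, it gives $\int_0^L\Pp(|v^\circ(t)|\le h)\,dt\le Ch$. The expected number of jumps of $v^\circ$ that touch or cross zero is therefore at most $C\sum_{k\notin S}|b_k|^{q'}\le C\sigma^{q'-q}$.

Fix $\sigma$ small enough. With probability at least $c_1/2$, we then have $v^\circ(0)<0<v^\circ(L)$ and there is no such jump, so that $v^\circ$ passes continuously through zero. The law of $x$, restricted to the event that no unit of $S$ fires, has density $\exp\{-\sum_{k\in S}\int_0^L\lambda_k(x^\circ)\,dt\}$ with respect to the law of $x^\circ$. Since $|S|\le C$, this density is at least $c$ outside an event of probability $c_1/4$. Hence the expected number of passages through zero in $(0,L]$, which is $L\nu f(0)$, is at least $c$.
\end{proof}

Suppose that $\E v_-\ge1/(4B)$, and let $l$ maximize $|b_l|$. By Lemmas~\ref{lem:basic}(d) and~\ref{lem:level}(c), every form $\delta$ can be written as
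\begin{equation}\label{eq:split}
\delta=\eta v+\zeta,\qquad\zeta=w_0+w^\top x,\qquad w_l=0,\qquad|\eta|+\|\zeta\|\le C\|\delta\| .
\end{equation}
The next lemma says that the component $\zeta$ cannot vanish at the crossings.

\begin{lemma}\label{lem:nondeg}
Suppose that $\E v_-\ge1/(4B)$, and let $\zeta=w_0+w^\top x$ with $w_l=0$.
\begin{itemize}
\item[(a)] If $w\ne0$, then $\Pi_y(|\zeta-z|\le h)\le\omega(h/\|w\|_\infty)$ for all $|y|\le a_*$, $z\in\R$ and $h>0$.
\item[(b)] $\Pi_0(\zeta^2\wedge1)\ge c\,(\|\zeta\|^2\wedge1)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Choose $k$ with $|w_k|=\|w\|_\infty$, and put
\[
d_j=\frac{6jh}{w_k}\Big(e_k-\frac{b_k}{b_l}e_l\Big),\qquad j=1,\dots,m.
\]
The shift by $d_j$ leaves the whole path of $v$ unchanged, and moves $\zeta(t)$ by $6jhe^{-t}$. Let $V(x)$ count the times $t\in(0,1]$ with $v(t)=y$ and $|\zeta(t)-z|\le h$. Since $6/e>2$, each passage through $y$ is counted for at most one shift. Thus $\sum_jV(x^{d_j})\le U_y$.

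By Lemmas~\ref{lem:shift} and~\ref{lem:level}(a), for every $D>0$,
\[
\E V(x)\le\E\{V(x)\wedge D\}+CD^{1-r}\le\E V(x^{d_j})+D\,\omega(12mh/\|w\|_\infty)+CD^{1-r}.
\]
Averaging over $j$ replaces the first term on the right by at most $C/m$. Let $m$ and $D$ grow slowly as $h/\|w\|_\infty\to0$.

(b) Since $(s^2\zeta^2)\wedge1\ge(s^2\wedge1)(\zeta^2\wedge1)$, we may assume $\|\zeta\|=1$. Let $F=\zeta^2\wedge1$. It has Lipschitz vector $2|w|$, and $\|w\|_2\le C$. The Paley--Zygmund inequality and Lemma~\ref{lem:basic}(d) give $\E F\ge c$.

Suppose first that $\|w\|_\infty\le\sigma$. Let $G_h(v)=G(v/h)/(h\int G)$, which has Lipschitz vector $Ch^{-2}|b|$. By \eqref{eq:rice}, Lemma~\ref{lem:level}(b) and Lemma~\ref{lem:basic}(c),
\[
\Pi_0(F)\ge\E[G_h(v)F]-\omega(h)\ge f(0)\,\E F-2\omega(h)-Ch^{-2}\sigma^\kappa .
\]
Choose $h$ and then $\sigma$ as small constants, so that the right side is at least $f(0)\,\E F/2$.

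If instead $\|w\|_\infty>\sigma$, part (a) gives $\Pi_0(|\zeta|>h')\ge f(0)/2$ for a constant $h'>0$. In both cases Lemma~\ref{lem:level}(c) completes the proof.
\end{proof}

\begin{proposition}\label{prop:pop}
Let $\delta=u-v$.
\begin{itemize}
\item[(a)] $z_0+|z(a)|\le C\|\delta\|$ for all $0<a\le a_*$.
\item[(b)] Suppose that $\E v_-\ge1/(4B)$. Then either $z_0\ge c\|\delta\|$, or else $2\|\delta\|\le a_*$ and $|z(a)|\ge c\|\delta\|$ for every $a\in[\|\delta\|,2\|\delta\|]$.
\end{itemize}
\end{proposition}

\begin{proof}
Part (a) follows from $|g|\le|\delta|$, \eqref{eq:rice} and Lemma~\ref{lem:level}(a,b). For part (b), decompose $\delta$ as in \eqref{eq:split}, and let $\epsilon_0\le a_*/2$ be a small constant.

\medskip\noindent\textbf{Case}: $0<\|\delta\|\le\epsilon_0$. Here $|\eta|\le1$, so $|g-\eta v_+|\le|\zeta|$. By Lemma~\ref{lem:level}(b,c), $f\ge c$ on a fixed neighborhood of zero, and hence $\E v_+\ge c$. It follows that $|\E[e^{\iota\xi v(0)}v_+(h)]|\ge c$ for $|\xi|\le c$ and all $h$. Therefore $z_0\ge c|\eta|-\|\zeta\|$. Since $\|\delta\|\le C|\eta|+\|\zeta\|$, there is a constant $c_2$ such that $\|\zeta\|\le c_2\|\delta\|$ implies $z_0\ge c\|\delta\|$.

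Suppose then that $\|\zeta\|>c_2\|\delta\|$, and let $a\in[\|\delta\|,2\|\delta\|]$. By \eqref{eq:rice},
\[
\frac{z(a)}a=\int_{-1}^1G''(t)\,\Pi_{at}\{(t+\delta/a)_+-t_+\}\,dt .
\]
The form $\delta/a$ has norm at most one. By Lemma~\ref{lem:level}(b), we may replace $\Pi_{at}$ by $\Pi_0$ at the cost of an error $\omega(a)$. Two integrations by parts give $\int G''(t)(t+d)_+\,dt=G(d)$, and we have $1-G(d)\ge d^2\wedge1$. Also, $\delta=\zeta$ where $v=0$. Lemma~\ref{lem:nondeg}(b) now yields
\[
-\frac{z(a)}a\ge\Pi_0\{(\zeta/a)^2\wedge1\}-\omega(a)\ge c-\omega(2\epsilon_0).
\]
We fix $\epsilon_0$ so that the right side is at least $c/2$.

\medskip\noindent\textbf{Case}: $\|\delta\|>\epsilon_0$. Since $\|\delta\|\le C$, it suffices to show that $z_0\ge c$. Suppose not. Then there is a sequence of networks and forms $v$ satisfying the hypotheses, with $\|\delta\|>\epsilon_0$ and $z_0\to0$. All limits below are along this sequence.

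Let $\phi$ be smooth with compact support, and put $m(h)=\E[\phi(v(0))\,g(x(h))]$. The expectations inside $z_0$ are bounded and tend to zero in measure. By Fourier inversion, $m\to0$ in $L^1[0,1]$. The function $g$ is absolutely continuous along the path between events, so Dynkin's formula applies to it, with
\begin{equation}\label{eq:Lu}
\cL u_+=(\mu-u)\one\{u>0\}+\sum_k\beta_{ik}\int_0^1\lambda_k\one\{u+t\beta_{ik}>0\}\,dt
\end{equation}
and the analogous expression for $\cL v_+$. We have $\|\cL g\|\le C$ and $\|v(s)-v(0)\|_{(2)}\le C\sqrt s$ for $s\le1$. Hence
\[
m(h)-m(0)=\int_0^h\E[\phi(v(0))\,\cL g(x(s))]\,ds=h\,\E[\phi(v)\cL g]+O(h^{3/2}),
\]
uniformly along the sequence. The functions $m$ are uniformly Lipschitz, so $m\to0$ uniformly. As $h$ is arbitrary,
\begin{equation}\label{eq:calib}
\E[\phi(v)\,g]\to0\qquad\text{and}\qquad\E[\phi(v)\,\cL g]\to0 .
\end{equation}

Suppose first that $\|w\|_\infty\to0$ along a subsequence. Since $w=\beta-(1+\eta)b$ is bounded in $\ell_1$, we get $\|w\|_2\to0$, and so $\Var\,\zeta\to0$. Pass to a further subsequence on which $\eta\to\eta_*$, $\E\zeta\to\zeta_*$, and the law of $v$ converges. The limiting law has a density bounded below near zero. The first limit in \eqref{eq:calib} then gives
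\[
\{(1+\eta_*)y+\zeta_*\}_+=y_+\qquad\text{for all }y\text{ near }0 .
\]
Thus $\eta_*=\zeta_*=0$ and $\|\delta\|\to0$, a contradiction.

We may therefore assume that $\|w\|_\infty\ge\sigma>0$. Under $\Pi_y$, the forms $u$ and $\zeta$ differ by a constant. Lemma~\ref{lem:nondeg}(a) gives $\Pi_y(|u-z|\le\epsilon)\le\omega(\epsilon/\sigma)$ for all $z$. In \eqref{eq:Lu}, replace each indicator $\one\{z>0\}$ by $\min(1,z_+/\epsilon)$. By the Cauchy--Schwarz inequality, Lemma~\ref{lem:level}(b) and $\|\beta\|_1\le1$, this changes $\Pi_y(\cL u_+)$ by at most $C\omega(\epsilon/\sigma)^{1/2}$. Each resulting term is a function of the two forms $u$ and $u_k$, to which Lemma~\ref{lem:level}(b) applies after rescaling. Therefore
\[
|\Pi_y(\cL u_+)-\Pi_0(\cL u_+)|\le C\omega(\epsilon/\sigma)^{1/2}+C\omega(|y|)/\epsilon ,
\]
so the functions $y\mapsto\Pi_y(\cL u_+)$ are equicontinuous at zero.

In contrast,
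\[
\Pi_y(\cL v_+)=(\nu-y)f(y)\one\{y>0\}+\sum_k\Pi_y(\lambda_k)\{(y+b_k)_+-y_+\}.
\]
The last factor is bounded by $|b_k|$, and differs from its value at zero by at most $\min(|y|,|b_k|)$. The sum is thus within $\omega(|y|)+C|y|^{1-q}$ of its value at zero. We conclude that
\[
\Pi_y(\cL g)=\Pi_0(\cL g)-\nu f(0)\one\{y>0\}+o(1)\qquad\text{as }y\to0,
\]
uniformly along the sequence. Take $\phi$ odd, nonzero, nonnegative on $(0,\infty)$, and supported close enough to zero. By \eqref{eq:rice},
\[
\E[\phi(v)\,\cL g]\le-\tfrac12\,\nu f(0)\int_0^\infty\phi(y)\,dy .
\]
Since $\nu f(0)\ge c$, this contradicts \eqref{eq:calib}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:silent}]
Suppose that $\pi(u_l<0)=0$. Between events, $u_l$ has derivative $\mu_l>0$ whenever it equals zero. It therefore spends no time at zero, and $\lambda_l>0$ almost surely.

Let $\mathcal X$ be the support of $\pi$. The stationary path lies in this closed set at all rational times, and hence so do its right limits. Therefore
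\[
\E[\lambda_l\one\{x+e_l\notin\mathcal X\}]=\E\int_0^1\one\{x(t)+e_l\notin\mathcal X\}\,dN_l(t)=0 .
\]
It follows that $x+e_l\in\mathcal X$ for $\pi$-almost every $x$, and by closedness for every $x\in\mathcal X$. Since $u_k(x+me_l)=u_k(x)+m\beta_{kl}$, the drive $u_k$ is negative at some point of $\mathcal X$. Thus $\pi(u_k<0)>0$.
\end{proof}

\end{document}
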